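# The Optimal Damping of the Hestenes–Stiefel Method with a Fixed Formula of Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stepsize formulas that replace the line search in conjugate gradient methods contain a damping factor $\delta$. For every $\delta\in(0,2)$ we find the exact worst-case asymptotic convergence factor of the unrestarted Hestenes–Stiefel method with Wu's stepsize. The worst case is taken over convergent runs on strongly convex $C^2$ functions with bounded Hessian and condition number $\kappa$ at the minimizer. The undamped method can need of the order of $\kappa$ iterations per digit. The best damping is $\delta=4\sqrt\kappa/(\sqrt\kappa+1)^2$, and it gives the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We also give an explicit update of $\delta$ that uses no problem constant, no line search and no restart. On the same class it converges from every starting point, and it achieves the Chebyshev factor if the Hessian is Hölder continuous at the minimizer.

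**Key Words:** Unconstrained optimization, Conjugate gradient methods, Rate of convergence, Stepsize, Damping.

**Contents**

1. Introduction
2. Properties of the stepsize
3. Global convergence and rate of convergence
4. Examples and discussions

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

and the conjugate gradient (CG) iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, the two-parameter family treated in [1,2,9] is

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{(1-\mu-\omega)\|g_k\|^2+\mu\, d_k^Ty_k-\omega\, d_k^Tg_k}.$$

Its three extreme cases are the Polak–Ribière–Polyak, Liu–Storey and Hestenes–Stiefel (HS) methods. This paper concerns the last one [6]:

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.3}$$

Sun and Zhang [17] replaced the line search by the formula

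$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k}, \tag{1.4}$$

with $Q_k$ positive definite. Wu [19] gave a version without a matrix,

$$\alpha_k=\frac{-\delta\, g_k^Td_k}{(\bar g_{k+1}-g_k)^Td_k+\gamma\theta_k},\qquad \theta_k=6(f_k-\bar f_{k+1})+3(g_k+\bar g_{k+1})^Td_k. \tag{1.5}$$

Here $f_k=f(x_k)$, and $\bar f_{k+1}$, $\bar g_{k+1}$ are the value and the gradient at $x_k+d_k$. On a quadratic, (1.5) is $\delta$ times the exact step. Bouaziz and Laskri [1] studied the global convergence of the family with (1.5) and a small $\delta$. In this line of work the damping serves to guarantee descent. We ask what it does to the speed.

Even with exact searches, CG without restarts can be slow. Crowder and Wolfe [4] and Powell [15] showed that it usually converges only linearly once it enters a quadratic region with a wrong direction. Das Gupta et al. [5] gave examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do no better than steepest descent. Kuruzov et al. [8] showed that the plane-search form of CG is not uniformly accelerated, even on functions that are quadratic near the minimizer.

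The positive results known to us need further ingredients. Cohen [3] restarts every $n$ steps, and Karimi and Vavasis [7] switch to accelerated gradient steps. Wang and Ye [18] bound the Fletcher–Reeves method with a constant step on quadratics by the Chebyshev rate, but with a multiplier that depends on the conditioning of the computed gradients. The heavy-ball method [14] has the Chebyshev rate locally, but it needs both ends of the spectrum and may cycle from a distant start [10].

To state our results, let $\kappa$ be the condition number of the Hessian at the minimizer, and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad K=\frac{\kappa+1}{2\sqrt\kappa}=\frac{1+q^2}{1-q^2},\qquad \delta^*=\frac{2}{1+K}=1-q^2. \tag{1.6}$$

For $0<\delta<2$, define $r=r(\delta,\kappa)\in[0,1)$ by

$$\frac{1-r^2}{1+r^2}=\min\Big\{\frac{\delta}{2-\delta},\ \frac{2-\delta}{\delta K^2}\Big\}. \tag{1.7}$$

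Then $r=\sqrt{1-\delta}$ for $\delta\le\delta^*$, and $r$ increases for $\delta\ge\delta^*$. Its least value is $r(\delta^*,\kappa)=q$.

For strongly convex $C^2$ functions with bounded Hessian, and $0\le\gamma\le1/3$, we prove the following.

* Every convergent run of (1.2), (1.3), (1.5) satisfies $\limsup\|g_k\|^{1/k}\le r(\delta,\kappa)$. The bound is attained for every $\delta\in(0,2)$ and $\kappa>1$ (Theorems 3.3 and 4.1).
* An explicit update of $\delta$ gives convergence from every starting point. If the Hessian is Hölder continuous at the minimizer, it also gives $\limsup\|g_k\|^{1/k}\le q$ (Theorem 3.4).
* If the Hessian is Lipschitz continuous, (1.4) with $Q_k=\nabla^2f(x_k)$ and a sufficiently small $\delta$ obeys an explicit bound from the first iteration on (Theorem 3.5).

So for large $\kappa$, shortening every step to about $4/\sqrt\kappa$ of its exact length divides the worst-case number of iterations per digit by about $\sqrt\kappa/2$. Formula (1.7) plays the part that Young's formula [20] plays for successive over-relaxation. That relaxation can help steepest descent was observed by Raydan and Svaiter [16]. For exact steps, a two-step estimate like our Lemma 3.2 occurs in Ovtchinnikov's work on eigenvalue solvers [13], and we do not claim the upper bound at $\delta=1$ as new.

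Section 2 derives the identities satisfied by the damped steps. Section 3 proves the upper bounds. Section 4 shows that (1.7) is sharp and discusses the results.

## 2. Properties of the stepsize

In this section the damping may depend on $k$. We write it as $\delta_k\in(0,2)$.

**Assumption 2.1** *The function $f$ is $C^2$ on $R^n$, and there are constants $0<m\le L$ with $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$. The stepsize is either (1.5) with $0\le\gamma\le1/3$, or (1.4) with $Q_k=\nabla^2f(x_k)$.*

Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $A=\nabla^2f(x^*)$. Thus $\kappa$ is the condition number of $A$. We write $\|v\|_H^2=v^THv$ and

$$G_k=\|g_k\|^2,\quad \sigma_k=-g_k^Td_k,\quad h_k=g_{k+1}^Tg_k,\quad s_k=\alpha_kd_k,\quad p_k=d_k+g_k.$$

So $p_1=0$ and $p_{k+1}=\beta_{k+1}d_k$.

No descent condition is assumed: $\sigma_k$, $\alpha_k$ and $\beta_k$ may be negative. If $\sigma_k=0$, we set $\alpha_k=\beta_{k+1}=0$. Asymptotic statements refer to runs with $g_k\ne0$ for all $k$. Constants denoted by $c$, $C$ or $O(\cdot)$ do not depend on $k$.

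We use the Kantorovich inequality: if $H$ is positive definite with condition number $\kappa_H$, then

$$\|v\|_H\|v\|_{H^{-1}}\le K(H)\|v\|^2,\qquad K(H)=\frac{\kappa_H+1}{2\sqrt{\kappa_H}}. \tag{2.1}$$

**Lemma 2.2** *Under Assumption 2.1, formula (1.5) is (1.4) with*

$$Q_k=\int_0^1\big(1+3\gamma(2t-1)\big)\nabla^2f(x_k+td_k)\,dt. \tag{2.2}$$

*Let $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then $Q_k$ and $H_k$ lie between $mI$ and $LI$, and*

$$y_k=H_ks_k,\qquad \|s_k\|\le\frac{\delta_k\|g_k\|}{m},\qquad d_k^Ty_k=\tau_k\sigma_k, \tag{2.3}$$

*where $\tau_k=\delta_k\|d_k\|_{H_k}^2/\|d_k\|_{Q_k}^2$, with $\tau_k=\delta_k$ if $d_k=0$.*

**Proof** Put $\phi(t)=f(x_k+td_k)$. Then $(\bar g_{k+1}-g_k)^Td_k=\int_0^1\phi''$, and integration by parts gives $\theta_k=3\int_0^1(2t-1)\phi''$. The weight in (2.2) is nonnegative and has integral one. The remaining statements follow from (1.4). □

In particular, (1.3) is defined whenever $\sigma_k\ne0$, and $G_{k+1}=O(G_k)$. We set $H_0=\nabla^2f(x_1)$.

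**Lemma 2.3** *Under Assumption 2.1, for all $k\ge1$,*

$$p_k^TH_{k-1}d_k=0,\qquad \|g_k\|_{H_{k-1}}^2=\|d_k\|_{H_{k-1}}^2+\|p_k\|_{H_{k-1}}^2, \tag{2.4}$$

$$\max\{\|d_k\|,\|p_k\|\}\le\sqrt{L/m}\,\|g_k\|,\qquad |2\sigma_k-G_k|\le K(H_{k-1})\,G_k. \tag{2.5}$$

*Moreover,*

$$\sigma_{k+1}=h_k+\beta_{k+1}\sigma_k,\qquad G_{k+1}=h_k+\tau_k\beta_{k+1}\sigma_k, \tag{2.6}$$

$$G_{k+1}-\tau_k\sigma_{k+1}=(1-\tau_k)h_k,\qquad h_k=G_k-\tau_k\sigma_k+p_k^T(H_k-H_{k-1})s_k. \tag{2.7}$$

**Proof** We always have $d_{k+1}^Ty_k=0$, by (1.3) or because $y_k=0$. If $p_{k+1}\neq0$, then $\alpha_k\ne0$ and $H_kp_{k+1}$ is a multiple of $y_k$. Since $p_1=0$ and $g_k=p_k-d_k$, this proves (2.4) and the first part of (2.5).

Next, $2\sigma_k-G_k=-g_k^T(d_k+p_k)$, and $\|d_k+p_k\|_{H_{k-1}}=\|g_k\|_{H_{k-1}}$ by (2.4). The Cauchy–Schwarz inequality and (2.1) give the second part of (2.5).

The relation $d_{k+1}^Ty_k=0$ gives $\sigma_{k+1}=-g_k^Td_{k+1}$ and $g_{k+1}^Ty_k=\beta_{k+1}d_k^Ty_k$. These are the two identities (2.6). Eliminating $\beta_{k+1}\sigma_k$ between them gives the first identity in (2.7). Finally,

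$$h_k=G_k+(p_k-d_k)^Ty_k=G_k-\tau_k\sigma_k+p_k^TH_ks_k,$$

and $p_k^TH_{k-1}s_k=0$ by (2.4). □

**Lemma 2.4** *Under Assumption 2.1, $\alpha_k\sigma_k\ge0$ and*

$$\alpha_k\sigma_k+\alpha_{k+1}\sigma_{k+1}\ge c\,\min\{\delta_k,\delta_{k+1}\}\,(f_k-f^*) \tag{2.8}$$

*for some $c>0$. If $d_k\neq0$, there is a point $\xi_k$ between $x_k$ and $x_{k+1}$ such that*

$$f_k-f_{k+1}=\Big(1-\frac{\delta_k}{2}\,\frac{d_k^T\nabla^2f(\xi_k)d_k}{d_k^TQ_kd_k}\Big)\alpha_k\sigma_k. \tag{2.9}$$

**Proof** Let $b_k=|\sigma_k|/\|d_k\|$, with $b_k=0$ if $d_k=0$. Then $\alpha_k\sigma_k\ge\delta_kb_k^2/L$ and $\|y_k\|\le2Lb_k/m$. By (2.6),

$$G_{k+1}=\sigma_{k+1}-(1-\tau_k)\beta_{k+1}\sigma_k\le b_{k+1}\|d_{k+1}\|+|1-\tau_k|\,b_k\|p_{k+1}\|.$$

By (2.5), $\|g_{k+1}\|$ is at most $C(b_k+b_{k+1})$, and hence so is $\|g_k\|$. Since $G_k\ge2m(f_k-f^*)$, we obtain (2.8). Identity (2.9) is Taylor's formula combined with (1.4). □

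The rate of convergence is governed by the quantity

$$u_k=G_k-\delta_k\sigma_k.$$

**Lemma 2.5** *Suppose that Assumption 2.1 holds and $x_k\to x^*$. Put*

$$\varepsilon_k=\|H_{k-1}-A\|+\|H_k-A\|+\|Q_k-A\|.$$

*Then $\varepsilon_k\to0$, and*

$$\limsup_{k\to\infty}\sigma_k/G_k\le1/\delta^*, \tag{2.10}$$

$$\tau_k=\delta_k+O(\varepsilon_k),\qquad h_k=u_k+O(\varepsilon_kG_k), \tag{2.11}$$

$$u_{k+1}=(1-\delta_k)u_k+O\big((\varepsilon_k+|\delta_{k+1}-\delta_k|)G_k\big). \tag{2.12}$$

**Proof** By (2.5), $d_k\to0$, so $\varepsilon_k\to0$ by continuity of the Hessian. Then $K(H_{k-1})\to K$, and (2.5) gives (2.10). The estimate of $\tau_k$ follows from its definition. The numbers $\sigma_k$, $\sigma_{k+1}$, $h_k$ and $\|p_k\|\|s_k\|$ are all $O(G_k)$, so (2.7) gives the other two estimates. □

On a quadratic the error terms vanish, and the effect of the damping is already visible.

**Corollary 2.6** *Let $f$ be a strongly convex quadratic and let $\delta_k=\delta<\delta^*$. Then for all $k\geq 1$,*

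$$\tfrac12(1-\delta)^kG_1\le G_k\le\frac{(1-\delta)^k}{1-\delta/\delta^*}\,G_1.$$

**Proof** Here $H_k=Q_k=A$, so (2.7) gives $u_k=(1-\delta)^kG_1$. By (2.5), $|\sigma_k|\le G_k/\delta^*$. Hence $(1-\delta/\delta^*)G_k\le u_k\le2G_k$. □

## 3. Global convergence and rate of convergence

We consider a fixed damping and a damping updated by a formula.

**Algorithm 3.1**

Step 0: Choose $x_1\in R^n$. Put $d_1=-g_1$, $\delta_0=1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Define $\delta_k$ by one of the following rules.

*Rule A.* $\delta_k=\delta$, a constant in $(0,2)$.

*Rule B.* Put $c_k=1+1/k$ if $k=1$ or $f_{k-1}-f_k\ge\frac14\alpha_{k-1}\sigma_{k-1}$, and $c_k=1/2$ otherwise. Then put

$$\delta_k=\min\Big\{c_k\delta_{k-1},\ \frac{1-(k+1)^{-1/2}}{\max\{1,\sigma_k/G_k\}}\Big\}. \tag{3.1}$$

Step 3: Compute $\alpha_k$ with the damping $\delta_k$, and then $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3).

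Step 4: Increase $k$ by one and return to Step 1.

Neither rule ever rejects a step. For Rule A we put $F_k=\|g_k\|_{A^{-1}}^2$, which is comparable to $G_k$. By (2.12), $u_k$ essentially contracts by the factor $|1-\delta|$. The next lemma handles the iterations at which $u_k$ is too small to control $F_k$.

**Lemma 3.2** *Suppose that Assumption 2.1 holds, Rule A is used and $x_k\to x^*$. Let $r=r(\delta,\kappa)$. Along any sequence of indices $k\to\infty$ on which $u_k/F_k\to0$, we have $\limsup F_{k+2}/F_k\le r^4$.*

**Proof** Let $a_k=\sigma_k^2/\|d_k\|_A^2$, with $a_k=0$ if $d_k=0$. Then $0\le a_k\le F_k$. Since $g_{k+1}=g_k+\alpha_kAd_k+o(\|g_k\|)$ and $Q_k\to A$, the whole sequence satisfies

$$F_{k+1}=F_k-\delta(2-\delta)a_k+o(F_k). \tag{3.2}$$

It therefore suffices to consider a subsequence of the given indices on which

$$F_{k+1}/F_k\to z_1,\qquad F_{k+2}/F_{k+1}\to z_2,\qquad z_1,z_2\in[0,1],$$

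and to show that $z=\sqrt{z_1z_2}\le r^2$. We may assume $z_1,z_2>0$.

By (2.11), $h_k=o(F_k)=o(G_{k+1})$ and $\tau_k\to\delta$. So (2.6) gives

$$\frac{\beta_{k+1}\sigma_k}{G_{k+1}}\to\frac1\delta,\qquad \frac{\sigma_{k+1}}{G_{k+1}}\to\frac1\delta.$$

In particular $a_k,a_{k+1}>0$ for large $k$. From (2.4) we get

$$\|g_{k+1}\|_A^2=(1+o(1))\Big(\frac{(\beta_{k+1}\sigma_k)^2}{a_k}+\frac{\sigma_{k+1}^2}{a_{k+1}}\Big)=(1+o(1))\frac{G_{k+1}^2}{\delta^2}\Big(\frac1{a_k}+\frac1{a_{k+1}}\Big).$$

By (2.1), $F_{k+1}\|g_{k+1}\|_A^2\le K^2G_{k+1}^2$. Hence

$$\frac{F_{k+1}}{a_k}+\frac{F_{k+1}}{a_{k+1}}\le\delta^2K^2+o(1).$$

By (3.2),

$$\delta(2-\delta)\frac{a_k}{F_{k+1}}\to\frac{1-z_1}{z_1},\qquad \delta(2-\delta)\frac{a_{k+1}}{F_{k+1}}\to1-z_2.$$

It follows that $z_1,z_2<1$ and

$$\frac{\delta K^2}{2-\delta}\ge\frac{z_1}{1-z_1}+\frac1{1-z_2}=1+\sum_{j\ge1}(z_1^j+z_2^j)\ge1+2\sum_{j\ge1}z^j=\frac{1+z}{1-z}.$$

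Comparison with (1.7) gives $z\le r^2$. □

Let $\chi$ be the least constant such that $\nabla^2f(x)\preceq\chi\nabla^2f(y)$ for all $x,y$. Then $1\le\chi\le L/m$, and $\chi=1$ for quadratics.

**Theorem 3.3** *Under Assumption 2.1, Algorithm 3.1 with Rule A has the following properties.*

*(i) If $\delta<2/\chi$, then $x_k\to x^*$ for every $x_1$.*

*(ii) For every $\delta\in(0,2)$, every run with $x_k\to x^*$ satisfies*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le r(\delta,\kappa).$$

*For $\delta=\delta^*$ the right side equals $q$.*

*(iii) If $\delta<\delta^*$, every such run satisfies $\lim\|g_k\|^{1/k}=\sqrt{1-\delta}$.*

**Proof** (i) The matrix $Q_k$ is an average of Hessians, so (2.9) gives $f_k-f_{k+1}\ge(1-\delta\chi/2)\alpha_k\sigma_k$. By (2.8), $f_k-f^*$ contracts by a fixed factor every two steps.

(ii) The minimum in (1.7) is at most

$$\min\Big\{\frac{\delta}{2-\delta},\frac{2-\delta}{\delta}\Big\}=\frac{1-|1-\delta|}{1+|1-\delta|},$$

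so $|1-\delta|\le r^2$. Fix $\lambda'>\lambda>r^4$. By Lemma 3.2 there is $\eta>0$ such that, for all large $k$,

$$|u_k|\le\eta F_k\quad\Longrightarrow\quad F_{k+2}\le\lambda F_k.$$

If instead $|u_k|>\eta F_k$ and $k$ is large, (3.2) gives $F_{k+2}\le2F_k\le2|u_k|/\eta$. Combining the two cases, and applying (2.12) twice, we have for all large $k$

$$F_{k+2}\le\lambda F_k+\frac2\eta|u_k|,\qquad |u_{k+2}|\le\lambda|u_k|+o(F_k).$$

Choose $N>0$ with $\lambda+2/(\eta N)\le\lambda'$, and put $V_k=F_k+N|u_k|$. Then $V_{k+2}\le\lambda'V_k$ for all large $k$. Hence $\limsup\|g_k\|^{1/k}\le(\lambda')^{1/4}$, and we let $\lambda'$ decrease to $r^4$.

(iii) By (2.5) and (2.10), $cG_k\le u_k\le CG_k$ for large $k$, with $c>0$. Then (2.12) gives $u_{k+1}/u_k\to1-\delta$. □

The choice $\delta=\delta^*$ requires knowing $\kappa$, and part (i) covers it only if $\chi<1+K$. Rule B removes both restrictions.

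**Theorem 3.4** *Under Assumption 2.1, Algorithm 3.1 with Rule B converges R-linearly to $x^*$ from every $x_1$. If in addition $\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu)$ as $x\to x^*$, for some $\nu>0$, then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Proof** Call step $k$ *good* if $f_k-f_{k+1}\ge\frac14\alpha_k\sigma_k$, and *bad* otherwise.

We first show that the damping varies slowly. By (2.9), a bad step has $\delta_k>3m/(2L)$. By (2.5), the second entry in (3.1) is at least $\frac14\sqrt{m/L}$. Induction gives

$$m/(4L)\le\delta_k\le1.$$

The increases of $\ln\delta_j$ for $j\le k$ add up to at most $\sum_{j\le k}\ln(1+1/j)=\ln(k+1)$. Since $\ln\delta_j$ is bounded, its decreases add up to $O(\ln k)$ as well. Therefore

$$\sum_{j\le k}|\delta_{j+1}-\delta_j|=O(\ln k). \tag{3.3}$$

Each bad step at least halves the damping, so only $O(\ln k)$ of the first $k$ steps are bad.

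Next we prove convergence. Since $G_{k+1}=O(G_k)$, any step multiplies $f_k-f^*$ by at most a constant. By (2.8), two consecutive good steps multiply it by at most a fixed number less than one. Grouping the steps in pairs, we conclude that $x_k\to x^*$ R-linearly.

Now the bracket in (2.9) equals $1-\delta_k/2+o(1)$, so all late steps are good. Fix $\delta'<\delta^*$. By (2.10) and (3.1),

$$\delta_k\ge\min\{(1+1/k)\delta_{k-1},\ \delta'\}$$

for all large $k$. The product $\prod(1+1/k)$ diverges, so $\delta_k\ge\delta'$ eventually. Thus

$$\liminf_{k\to\infty}\delta_k\ge\delta^*. \tag{3.4}$$

Finally, (3.1) ensures $u_j\ge G_j/\sqrt{j+1}>0$. So (2.12) gives

$$0<\frac{u_{j+1}}{u_j}\le1-\delta_j+C\sqrt{j+1}\,\big(\varepsilon_j+|\delta_{j+1}-\delta_j|\big).$$

The Hölder condition, (2.5) and the R-linear convergence imply $\sum\varepsilon_j<\infty$. By the inequality of arithmetic and geometric means, (3.3) and (3.4),

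$$\Big(\frac{u_{k+1}}{u_1}\Big)^{1/k}\le\frac1k\sum_{j=1}^k(1-\delta_j)+O\Big(\frac{\ln k}{\sqrt k}\Big)\le1-\delta^*+o(1)=q^2+o(1).$$

Since $G_k\le\sqrt{k+1}\,u_k$, the proof is complete. □

With a Lipschitz Hessian, the same identities give a bound that holds from the first iteration.

**Theorem 3.5** *Suppose that Assumption 2.1 holds and that $\nabla^2f$ is Lipschitz continuous with constant $M$. Use (1.4) with $Q_k=\nabla^2f(x_k)$, and Rule A with*

$$\delta\le\frac{\sqrt{m/L}}{20(1+B)},\qquad B=\frac{M\|g_1\|}{m^2}.$$

*Then for all $k\ge1$,*

$$\tfrac12\big(1-\tfrac54\delta\big)^{k-1}G_1\le G_k\le2\big(1-\tfrac34\delta\big)^{k-1}G_1.$$

*In particular, the largest admissible $\delta$ gives $\|g_k\|\le\epsilon\|g_1\|$ after $O\big((1+B)\sqrt{L/m}\,\ln(2/\epsilon)\big)$ iterations, for $0<\epsilon<1$.*

**Proof** Put $\tau_0=\delta$, $\eta_0=0$, and for $k\ge1$

$$\eta_k=\delta M\|g_k\|/m^2,\qquad v_k=G_k-\tau_{k-1}\sigma_k.$$

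By (2.3), $\|H_k-Q_k\|\le m\eta_k/2$ and $\|H_{k-1}-Q_k\|\le m\eta_{k-1}/2$. Hence $|\tau_k-\delta|\le\delta\eta_k/2$. Then (2.3), (2.5) and (2.7) give

$$v_{k+1}=(1-\tau_k)h_k,\qquad |h_k-v_k|\le\delta\sqrt{L/m}\,(\eta_{k-1}+\eta_k)\,G_k. \tag{3.5}$$

Suppose that $G_j\le2G_1$ for all $j\le k$. For these $j$ we have $\eta_j\le\frac32\delta B$ and $|\tau_j-\delta|\le0.04\,\delta$. Since $|\sigma_j|\le\sqrt{L/m}\,G_j$, it follows that

$$0.9\,G_j\le v_j\le1.1\,G_j\qquad(j\le k+1).$$

For $j\le k$, (3.5) now gives $|h_j-v_j|\le0.15\,\delta G_j\le\delta v_j/6$, and so

$$1-\tfrac54\delta\le v_{j+1}/v_j\le1-\tfrac34\delta.$$

This yields the stated bounds at $k+1$. In particular $G_{k+1}\le2G_1$, which closes the induction. □

**Remark 3.6** The proofs above use neither the dimension nor compactness in $R^n$, so they hold in any real Hilbert space. There the factor $q$ cannot be improved. Indeed, for each $\kappa>1$ there is a quadratic on $\ell_2$ with condition number $\kappa$ on which every method with $x_{k+1}\in x_1+\operatorname{span}\{g_1,\dots,g_k\}$ satisfies $\|x_{k+1}-x^*\|\ge q^k\|x_1-x^*\|$ [11, Theorem 2.1.13].

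## 4. Examples and discussions

We now show that Theorem 3.3(ii) is exact. Thus $r(\delta,\kappa)$ is the worst-case root-convergence factor, in the sense of [12].

**Theorem 4.1** *Let $\kappa>1$, $0<\delta<2$ and $0\le\gamma\le1/3$. There are a $C^\infty$ function on $R^4$ satisfying Assumption 2.1, with condition number $\kappa$ at its minimizer, and a point $x_1$ such that the method (1.2), (1.3), (1.5) gives*

$$\lim_{k\to\infty}\|g_k\|^{1/k}=r(\delta,\kappa).$$

**Proof** For $\delta<\delta^*$, any quadratic with condition number $\kappa$ will do, by Corollary 2.6. Let $\delta\ge\delta^*$, so that the second entry in (1.7) is the minimum. In the spirit of [4], we first construct a slow orbit on a quadratic. We then change the function far away, so that a first step along $-g_1$ leads onto this orbit.

*The orbit.* Put $\zeta=(\kappa-1)/(\kappa+1)=2q/(1+q^2)$, so that $1-\zeta^2=K^{-2}$. Since $q\le r<1$, there is an angle $\varphi$ with $2r\cos\varphi=\zeta(1+r^2)$. Let

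$$w_\pm=\pm re^{i\varphi},\qquad \lambda_\pm=|1-w_\pm|^2=(1+r^2)(1\mp\zeta).$$

Identify $R^4$ with $\mathbb C^2$, and let $A=\operatorname{diag}(\lambda_+,\lambda_-)$. Its condition number is $\kappa$, and $\|A\|<4$. Define

$$\hat g_k=(w_+^k,w_-^k),\qquad \hat x_k=A^{-1}\hat g_k,\qquad \hat s_k=\hat x_{k+1}-\hat x_k.$$

The components of $\hat s_k$ are $-w_\pm^k/(1-\bar w_\pm)$. Therefore

$$\hat s_{k+1}=-\hat g_{k+1}+r^2\hat s_k,\qquad \hat s_{k+1}^TA\hat s_k=r^{2k}\operatorname{Re}(w_++w_-)=0,\qquad \hat s_k^TA\hat s_k=2r^{2k}. \tag{4.1}$$

Using $\operatorname{Re}\frac1{1-w}=\frac12+\frac{1-|w|^2}{2|1-w|^2}$ and (1.7), we also find

$$-\hat g_k^T\hat s_k=r^{2k}\Big(1+\frac{1-r^2}{1+r^2}K^2\Big)=\frac{2r^{2k}}{\delta}. \tag{4.2}$$

Suppose the method, applied to $\frac12x^TAx$, is at $\hat x_k$ with a direction that is a nonzero multiple of $\hat s_k$. By (4.1) and (4.2), it moves to $\hat x_{k+1}$ and its next direction is $\hat s_{k+1}$.

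*The first step.* Let $v$ be the component of $\hat g_2$ orthogonal to $\hat s_2$. It is nonzero, because $\hat g_2+\hat s_2=r^2\hat s_1$ is nonzero and conjugate to $\hat s_2$. For a large $T>0$, put

$$a=\delta/8,\quad g_1=\hat g_2+Tv,\quad x_1=\hat x_2+ag_1,\quad e=Tv-aAg_1,\quad E=e^Tg_1.$$

Then $\|e\|=O(T)$ and $E\le Tv^Tg_1\le\|g_1\|^2$. Since $a\|A\|<1$, we also have $E\ge cT^2$ for large $T$, with $c>0$.

Choose smooth functions $\psi_1,\psi_2\ge0$ of integral one, supported in $(aE/2,aE)$ and $(-aE,-aE/2)$ respectively. For $N\ge0$, define $\psi$ by $\psi''=\psi_1+N\psi_2$ and $\psi(0)=\psi'(0)=0$. Put

$$f(x)=\tfrac12x^TAx+\psi\big(e^T(x-\hat x_2)\big).$$

This function is smooth and satisfies Assumption 2.1. It equals $\frac12x^TAx$ on the slab $|e^T(x-\hat x_2)|\le aE/2$. We fix $T$ so large that the slab contains a ball about $0$ that has all the $\hat x_k$, and all points within distance $\|\hat g_2\|$ of $\hat x_2$, in its interior. Then $x^*=0$ and $\nabla^2f(x^*)=A$.

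Since $\psi'(aE)=1$, we have $\nabla f(x_1)=\hat g_2+aAg_1+e=g_1$. By (2.2), the denominator of $\alpha_1$ is

$$g_1^TAg_1+E^2\int_0^1\big(1+3\gamma(2t-1)\big)\,\psi''\big((a-t)E\big)\,dt.$$

The integrand is supported in $0<t<2a<1/2$, where the weight lies in $(0,1]$. For $N=0$ the denominator is at most $4\|g_1\|^2+E\le5\|g_1\|^2$, and it is an affine, strictly increasing function of $N$. Choose $N$ so that it equals $8\|g_1\|^2$. Then $\alpha_1=a$ and $x_2=\hat x_2$.

Now $y_1=-Tv$, and (1.3) gives

$$\beta_2=-\frac1{1+T},\qquad d_2=-\frac{T}{1+T}(\hat g_2-v).$$

By (4.2), $d_2$ is a positive multiple of $\hat s_2$, and $\|d_2\|\le\|\hat g_2\|$. So $x_2+d_2$ lies in the quadratic region. From then on the method follows the orbit, with $x_k+d_k=\hat x_{k+1}$ for $k\ge3$. Hence $\|g_k\|=\sqrt2\,r^k$ for all $k\ge2$. □

Table 1 lists the worst-case asymptotic number of iterations per decimal digit, $\ln10/\ln(1/r)$. The entries are values of (1.7), not measurements.

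**Table 1** ($\kappa=10^4$)

| $\delta$ | $10^{-4}$ | $0.01$ | $\delta^*\approx0.0392$ | $0.1$ | $0.75$ | $1$ | $1.5$ |
|---|---|---|---|---|---|---|---|
| Iterations per digit | 46049 | 458 | 115 | 303 | 3455 | 5758 | 17273 |

The experiments in [1], made with another member of the family, report that a smaller $\delta$ costs more iterations. For the HS method this holds asymptotically below $\delta^*$, a range that contains the interval $\delta<m/L$ assumed in [1]. Above $\delta^*$ the worst case moves in the opposite direction.

The reason is the quantity $u_k$. Below $\delta^*$, inequality (2.10) keeps it comparable to $\|g_k\|^2$, whatever happened in the earlier iterations. The squared gradient norm must then decay at the rate of $u_k$, and no restart is needed. Above $\delta^*$, $u_k$ can vanish while the gradient does not, as it does on the orbit of Theorem 4.1.

The rates in Theorems 3.3 and 3.4 are asymptotic and depend only on the Hessian at the minimizer. They do not give a uniform $O(\sqrt{L/m}\,\ln(1/\epsilon))$ complexity on the whole class, and the function in Theorem 4.1 may have $L/m$ much larger than $\kappa$. The proofs rely on the relation $d_{k+1}^Ty_k=0$, so they do not determine the best damping for the other members of the two-parameter family.
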